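# How Many Nondominated Policies Determine Minimax Regret? Tight Bounds for Decomposable Reward Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Regan and Boutilier (2010) observed that a few nondominated policies often approximate minimax regret well in an MDP with imprecise reward. We determine how many are needed when the decision maker may randomize. Suppose the feasible reward set is a Minkowski sum of $n$ polytopes of dimension at most $b$; independent intervals give $b=1$. Let $\kappa$ bound the uncertainty in the value difference of any two policies, in units of minimax regret, and put $H=b+\ln\min\{n,\kappa/\epsilon\}$. Then $O(H/\epsilon^2)$ nondominated policies determine minimax regret to relative error $\epsilon$. For bounded $b$ and $\kappa$, this number is bounded independently of the numbers of states, actions and reward parameters. A new form of constraint generation finds and certifies a $(1+\epsilon)$-optimal policy with $O(H(\epsilon^{-2}+\log b))$ max regret computations. The bound $H/\epsilon^2$ is tight when $\epsilon$ is small and $\min\{n,\kappa\}$ exceeds a fixed polynomial in $b/\epsilon$. For an arbitrary reward polytope, the worst-case number of policies is its approximate Carathéodory number, up to constant factors in $\epsilon$ and one extra policy.

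## Introduction

When the reward of a Markov decision process (MDP) reflects a person's preferences, it is rarely known exactly. An *imprecise reward MDP* (IRMDP) records a polytope of feasible rewards instead. Minimax regret selects a robust policy for such a model and indicates which questions to ask next (Regan and Boutilier 2009), but it is NP-hard to compute (Xu and Mannor 2009).

Regan and Boutilier (2010) approach the problem through *nondominated policies*, those that are optimal for some feasible reward. In their experiments the number of these policies grows rapidly with reward dimension. Yet restricting the adversary to a few hundred of them changes minimax regret by less than two percent. Their error bound requires the chosen policies to approximate optimal value uniformly over the reward polytope, and later work improved the enumeration (Regan and Boutilier 2011; Oh and Kim 2011). Uniform approximation, however, can take exponentially many policies.

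Other general bounds also depend on the size of the model. With $d$ reward parameters, a Helly or Carathéodory argument shows that $d+1$ adversarial choices determine the exact value (see Anderson and Zachary 2022). Sampling bounds for games (Althöfer 1994; Lipton and Young 1994) give additive error and grow with the logarithm of the number of deterministic policies, which is $|S|\log|A|$. Dimension-free *core-sets* exist for the related problem of enclosing points in a Euclidean ball (Bădoiu and Clarkson 2008), but not for general norms (Brandenberg and König 2013).

We make three contributions, all for a decision maker who may use stochastic policies.

First, suppose reward uncertainty separates into $n$ independent blocks of dimension at most $b$, as it does in the interval and factored models of Regan and Boutilier. We show that
$$O\!\left(\frac{b+\log\min\{n,\kappa/\epsilon\}}{\epsilon^2}\right)$$
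nondominated policies give relative error $\epsilon$. If each $r(s,a)$ is uncertain by at most $\omega$ and minimax regret is $\rho$, one can take $\kappa=2\omega/((1-\gamma)\rho)$, where $\gamma$ is the discount factor. The total reward dimension can thus be removed from the bound.

Second, we obtain this guarantee by constraint generation. The max regret subproblem is the usual one and remains hard in general. We change the master problem so that the subproblem is needed only a few times. With intervals, the number of calls obeys the bound above, whereas standard constraint generation with unfavorable tie-breaking can need exponentially many.

Third, we prove a matching lower bound for small $\epsilon$ and $\min\{n,\kappa\}\ge\mathrm{poly}(b/\epsilon)$. We also characterize the worst-case number of policies for every reward polytope. In particular, one constraint that couples all parameters can raise it to $\Omega(d)$.

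## Background

### Imprecise Reward MDPs

Fix a finite MDP with states $S$, actions $A$, discount factor $\gamma\in(0,1)$ and any initial distribution. We identify a possibly stochastic policy with its discounted occupancy frequencies $f$. These vectors form a polytope $\mathcal F$, and $f$ has value $r\cdot f$ under reward $r$. Given a polytope $\mathcal R$ of feasible rewards, define
$$PMR(f,g)=\max_{r\in\mathcal R}r\cdot(g-f),\qquad MR(f)=\max_{g\in\mathcal F}PMR(f,g),\qquad \rho=\min_{f\in\mathcal F}MR(f).$$
Here $\rho$ is minimax regret. We allow negative rewards, since adding a constant to all rewards changes none of these quantities.

Restricting the adversary to a finite nonempty set $G\subseteq\mathcal F$ gives the lower bound
$$MMR(G)=\min_{f\in\mathcal F}\max_{g\in G}PMR(f,g)\le\rho .$$
We call $G$ an *$\epsilon$-core* if $MMR(G)\ge(1-\epsilon)\rho$. This is the notion of relative error measured by Regan and Boutilier (2010).

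A *max regret computation* takes $f$ and returns $r\in\mathcal R$ and a deterministic policy $g$, optimal for $r$, with $r\cdot(g-f)=MR(f)$. It can be carried out by a mixed-integer program or by scanning the nondominated set.

### Decomposable Reward Sets

We say that $\mathcal R$ has *$n$ blocks of dimension $b$*, with $b\ge1$, if
$$\mathcal R=\mathcal R_1+\dots+\mathcal R_n$$
for polytopes $\mathcal R_i$ of affine dimension at most $b$. We write $r=\sum_i r_i$ with $r_i\in\mathcal R_i$; any such decomposition will do.

Independent intervals, on the entries $r(s,a)$ or on feature weights, give $b=1$. An additive factored reward has one block per factor, and arbitrary linear constraints within a factor are allowed.

For a vector $u$, define the widths
$$\|u\|_i=\max_{r,r'\in\mathcal R_i}(r-r')\cdot u,\qquad \|u\|=\max_{r,r'\in\mathcal R}(r-r')\cdot u=\sum_i\|u\|_i .$$
Then
$$\|g-f\|=PMR(f,g)+PMR(g,f).\tag{1}$$

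Let $D$ be a known upper bound on $\|g-f\|$ over all $f,g\in\mathcal F$, and let $\kappa=D/\rho$. Every nondominated policy has max regret at most $D$, so $\kappa\ge1$. If feasible rewards differ by at most $\omega$ in each entry, then $D=2\omega/(1-\gamma)$ is valid.

## Using Few Nondominated Policies

We begin with three elementary facts. The first is the usual saddle point description of minimax regret.

**Observation 1.** *Let $\mathcal R$ be an affine image of a polytope $P$, and let $f^*$ be minimax optimal. There is a set of vertices of $P$ at which $f^*$ has regret exactly $\rho$, such that $f^*$ is optimal at some point of their convex hull. In particular, $f^*$ is nondominated.*

*Proof.* Regret is convex in the reward, so the adversary may be restricted to vertices of $P$. The game between $\mathcal F$ and distributions over these vertices is bilinear. An optimal distribution is supported on best responses to $f^*$. In turn $f^*$ is a best response to that distribution, so it is optimal for its mean. ∎

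Next, a single policy in $G$ confines the solution of the restricted problem. We call this policy the *anchor*.

**Observation 2.** *Suppose $h\in G$ and $MR(h)\le U$. Then every $f^\circ$ attaining $MMR(G)$ satisfies $\|f^\circ-h\|\le2U$.*

*Proof.* We have $PMR(f^\circ,h)\le MMR(G)\le\rho\le U$ and $PMR(h,f^\circ)\le U$. Apply Eq. (1). ∎

A first anchor comes from the midpoint argument of Kasperski and Zieliński (2006), applied to centroids.

**Observation 3.** *Let $\mathcal R$ have blocks of dimension $b$, and let $h$ be optimal for the sum $r^c$ of their centroids. Then $MR(h)\le(b+1)\rho$.*

*Proof.* A convex body of dimension at most $b$ contains its own reflection about its centroid, shrunk by the factor $1/b$ (Bonnesen and Fenchel 1934). Hence $r'=r^c-(r-r^c)/b$ lies in $\mathcal R$ for every $r\in\mathcal R$. Put $u=h-f^*$. Then $r^c\cdot u\ge0$ and $r'\cdot u\le\rho$, so $r\cdot u\ge-b\rho$. Since $f^*$ has regret at most $\rho$ at $r$, the claim follows. ∎

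If $\rho=0$, this $h$ is minimax optimal and is a core by itself. We assume $\rho>0$ from now on.

Existing methods do not give the guarantees we seek. The error bound of Regan and Boutilier (2010) uses the uniform error
$$\max_{r\in\mathcal R}\Big(\max_{f\in\mathcal F}r\cdot f-\max_{g\in G}r\cdot g\Big).$$
Their constraint generation procedure, ICG, repeatedly minimizes $\max_j r^j\cdot(g^j-f)$ over the pairs $(g^j,r^j)$ found so far. It then adds the most violated pair. The following example adapts Nemirovski's example for Kelley's method (see Nesterov 2004).

**Proposition 1.** *For every even $d\ge2$ there is an IRMDP with $d+2$ states, $d$ interval parameters and $\rho=1$, in which:*

1. *uniform error at most $1/3$ requires at least $e^{d/8}/2$ policies;*
2. *for some initial policy and some way of breaking ties, the first $e^{d/8}/(d+1)$ policies proposed by ICG all have max regret at least $4/3$.*

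*Proof.* The parameter is $x\in[-1,1]^d$. The start state has two terminating actions, with values
$$a_\pm(x)=1-2\sum_i(1\mp x_i).$$
A third action moves to a uniformly random state $i$. There one chooses between terminal rewards of discounted value $\pm2x_i/3$. This gives policies with values $\psi_u(x)=2u\cdot x/(3d)$ for $u\in[-1,1]^d$.

Every policy has value at most $0$ at $x=0$. Averaging its regrets at $x=\pm\mathbf 1$ therefore gives $\rho\ge1$, and $\psi_0$ attains this bound.

For (1), consider vertices other than $\pm\mathbf 1$. At these the optimal value is $2/3$, and both $a_\pm$ are negative. By Hoeffding's inequality, a fixed policy has value at least $1/3$ on at most $2^de^{-d/8}$ of these $2^d-2$ vertices.

For (2), start ICG at $a_+$. It generates $(a_-,-\mathbf 1)$, proposes $a_-$, and generates $(a_+,\mathbf 1)$. Both proposals have max regret $4d$. From then on the master value is $1$.

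At least $2^d/(d+1)$ sign vectors have coordinate sum zero. Among them we can greedily choose at least $e^{d/8}/(d+1)$ with pairwise inner products at most $d/2$. For each chosen $\sigma$, the policy $\psi_\sigma$ has max regret $4/3$, attained by $(\psi_{-\sigma},-\sigma)$. Against this pair, any other chosen $\psi_{\sigma'}$ loses
$$\tfrac23(1+\sigma\cdot\sigma'/d)\le1.$$
Against the first two pairs it loses exactly $1$. Each chosen policy thus remains optimal for the master until it is proposed. ∎

## Generating a Core

An ordinary cut $r\cdot(g-f)$ credits the decision maker for every way in which $f$ exploits the particular reward $r$. This is too generous. If $g$ nearly agrees with the anchor on a block, the adversary can change the reward in that block at almost no cost to itself. A large bet by the decision maker on that block should earn nothing.

Our master problem therefore splits each bet according to its size, and each cut ignores the parts that are large relative to $g$. The remaining parts have small total weight, however many blocks there are.

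We combine these cuts with a regularized master, whose convergence analysis follows that of bundle methods (Teo et al. 2010). The use of a $p$-norm with $p$ near $1$ goes back to Nemirovski and Yudin (1983). For intervals, such a norm together with Obs. 2 would already lead to a dependence on $\log n$. The modified cuts are what remove $n$. Dyadic scales also appear, for a different purpose, in online learning (Bubeck et al. 2017).

### The Multiscale Algorithm

An *$(N,\alpha)$-dictionary* for block $i$ is a set $\Phi_i$ of at most $N$ affine functions on $\mathcal R_i$, each bounded by $1$ in absolute value. We require that every affine function with this bound be a combination $\sum_\phi w_\phi\phi$ with $\sum_\phi|w_\phi|\le\alpha$. We use three dictionaries.

* For an interval, parameterized by $x\in[-1,1]$, the functions $1$ and $x$ give $(N,\alpha)=(2,1)$.
* For any block, take a maximal $1/2$-separated subset of the unit ball of affine functions in the supremum norm. A volume comparison gives $N\le5^{b+1}$. Repeatedly approximating the residual gives $\alpha=2$.
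* A 2-approximate barycentric spanner of this ball is a basis drawn from the ball, in which every point of the ball has coefficients in $[-2,2]$. It can be found with polynomially many linear optimizations (Awerbuch and Kleinberg 2008), and gives $(N,\alpha)=(b+1,2b+2)$.

A *phase* receives an anchor $h$, a number $U\ge MR(h)$ and a tolerance $\delta\in(0,1)$. Set
$$m=\max\Big\{1,\min\Big\{n,\frac{D}{2\delta U}\Big\}\Big\},\qquad q=2+\ln(Nm),\qquad p=\frac q{q-1},\qquad T=\Big\lceil\frac{324\alpha^2q}{\delta^2}\Big\rceil .$$
Within the phase, rescale rewards so that $2U=1$. The *scales* are the numbers $\lambda\in\{1,\frac12,\dots,2^{-\lceil\log_2n\rceil}\}$.

The master variable is $z=(f,w,c)$. It consists of a policy $f\in\mathcal F$, coefficients $w_{i\lambda\phi}$ and offsets $c_i$. The coefficients define affine functions
$$y_{i\lambda}=\lambda\sum_{\phi\in\Phi_i}w_{i\lambda\phi}\,\phi .$$
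For all $i$, $\lambda$ and $r_i\in\mathcal R_i$ we require
$$y_{i\lambda}(r_i)\ge0,\qquad r_i\cdot(f-h)=\sum_\lambda y_{i\lambda}(r_i)-c_i .\tag{2}$$
By Farkas' lemma, these conditions have a linear description of size polynomial in $N$ and the descriptions of the blocks.

Call $(i,\lambda)$ *visible* to $g$ if $\delta\lambda\le\|g-h\|_i$, and *hidden* otherwise. The cut for a pair $(g,r)$ is
$$L(z)=r\cdot(g-f)+\sum_{(i,\lambda)\text{ hidden}}y_{i\lambda}(r_i).\tag{3}$$
By Eq. (2), it can also be written as
$$L(z)=r\cdot(g-h)+\sum_ic_i-\sum_{(i,\lambda)\text{ visible}}y_{i\lambda}(r_i).\tag{4}$$
Nothing is visible to the anchor, so its cut is $L_0(z)=\sum_ic_i$.

We use the weighted norm
$$|w|_p=\Big(\sum_{i,\lambda,\phi}\lambda\,|w_{i\lambda\phi}|^p\Big)^{1/p}.$$
Given cuts $L_0,\dots,L_t$, the master minimizes
$$J_t(z)=\max_{0\le j\le t}L_j(z)+\frac{\delta}{9\alpha^2}|w|_p^2$$
subject to $f\in\mathcal F$ and Eq. (2). The minimum exists: $\mathcal F$ is compact, $c$ is an affine function of $(f,w)$, and the penalty grows quadratically in $w$.

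**Algorithm 1: One phase of multiscale constraint generation**

1. Set $G\leftarrow\{h\}$ and start with the cut $L_0$.
2. For $t=0,\dots,T-1$:
   * compute a minimizer $z^t=(f^t,w^t,c^t)$ of $J_t$;
   * obtain a response $(g^{t+1},r^{t+1})\in\mathcal F\times\mathcal R$ to $f^t$;
   * add $g^{t+1}$ to $G$, and form $L_{t+1}$ by Eq. (3).
3. Return $G$ and the $f^t$ with the smallest observed loss $r^{t+1}\cdot(g^{t+1}-f^t)$.

### Analysis

The three lemmas below hold for arbitrary responses. The first shows that any two cuts differ by a function with a bounded Lipschitz constant.

**Lemma 1.** *On the feasible set, the difference of two cuts depends only on $w$ and is $6$-Lipschitz with respect to $|\cdot|_p$.*

*Proof.* The term $\sum_ic_i$ in Eq. (4) is common to all cuts. The last sum in Eq. (4) equals $\sum\lambda\,w_{i\lambda\phi}\,\xi_{i\lambda\phi}$, where $\xi_{i\lambda\phi}=\phi(r_i)$ if $(i,\lambda)$ is visible and $\xi_{i\lambda\phi}=0$ otherwise.

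The visible scales of block $i$ sum to at most $2\min\{1,\|g-h\|_i/\delta\}$. Hence
$$\sum_{i,\lambda,\phi}\lambda|\xi_{i\lambda\phi}|^q\le2N\sum_i\min\{1,\|g-h\|_i/\delta\}\le2Nm\le e^q .$$
By Hölder's inequality, the last sum in Eq. (4) is $e$-Lipschitz in $w$. Finally, $2e<6$. ∎

Let $v_t=\min J_t$, and let $\ell$ be the smallest loss observed in the phase. The master value nearly reaches $\ell$.

**Lemma 2.** $\ell\le v_T+\delta$.

*Proof.* For $1<p\le2$, the function $\frac12|w|_p^2$ is $(p-1)$-strongly convex with respect to $|\cdot|_p$ (Ball, Carlen, and Lieb 1994). Since $p-1\ge1/q$, every feasible $z$ satisfies
$$J_t(z)\ge v_t+\mu\Delta^2,\qquad\text{where }\Delta=|w-w^t|_p,\quad\mu=\frac{\delta}{9\alpha^2q}.\tag{5}$$

Put $E(z)=L_{t+1}(z)-\max_{j\le t}L_j(z)$. The hidden terms in Eq. (3) are nonnegative, so $L_{t+1}(z^t)\ge\ell$. The penalty is nonnegative, so $\max_{j\le t}L_j(z^t)\le v_t$. Thus $E(z^t)\ge\ell-v_t$.

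As $E$ is a minimum of differences of cuts, Lemma 1 gives $E(z)\ge\ell-v_t-6\Delta$. For any $\theta\in[0,1]$,
$$J_{t+1}(z)\ge J_t(z)+\theta E(z)\ge v_t+\theta(\ell-v_t)+\mu\Delta^2-6\theta\Delta .$$
The last two terms sum to at least $-9\theta^2/\mu$. Therefore
$$\ell-v_{t+1}\le(1-\theta)(\ell-v_t)+9\theta^2/\mu .$$
Take $\theta=2/(t+2)$. Induction gives $\ell-v_t\le36/(\mu(t+2))$ for $t\ge1$. At $t=T$ this is at most $\delta$. ∎

Our cuts are stronger than ordinary cuts. We must therefore check that the master value does not rise much above restricted minimax regret.

**Lemma 3.** $v_T\le MMR(G)+4\delta$.

*Proof.* Let $f^\circ$ attain $MMR(G)$, and put $u=f^\circ-h$. By Obs. 2, $\|u\|\le1$. Let $\lambda_i$ be the smallest scale that is at least $\|u\|_i$. Then $\lambda_i\le2\|u\|_i+1/n$, so $\sum_i\lambda_i\le3$.

Let $\hat r_i$ minimize $r_i\cdot u$ over $\mathcal R_i$. Define
$$y_{i\lambda_i}(r_i)=(r_i-\hat r_i)\cdot u,\qquad c_i=-\hat r_i\cdot u,$$
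and set all coefficients at other scales to zero. These choices satisfy Eq. (2).

Since $0\le y_{i\lambda_i}\le\lambda_i$, the dictionary represents $y_{i\lambda_i}$ with $\sum_\phi|w_{i\lambda_i\phi}|\le\alpha$. We obtain a feasible point $z^\circ$ with $|w|_p^p\le3\alpha^p$. Hence $|w|_p\le3\alpha$, and the penalty at $z^\circ$ is at most $\delta$.

Now consider the cut $L$ of any pair $(g,r)$ with $g\in G$. Let $I$ be the set of blocks for which $(i,\lambda_i)$ is hidden. Form $r'\in\mathcal R$ from $r$ by replacing $r_i$ with $\hat r_i$ for each $i\in I$. Since $g-f^\circ=(g-h)-u$,
$$
\begin{aligned}
r'\cdot(g-f^\circ)
&=r\cdot(g-f^\circ)+\sum_{i\in I}y_{i\lambda_i}(r_i)+\sum_{i\in I}(\hat r_i-r_i)\cdot(g-h)\\
&\ge L(z^\circ)-\sum_{i\in I}\|g-h\|_i\\
&\ge L(z^\circ)-3\delta .
\end{aligned}
$$
The last step uses $\|g-h\|_i<\delta\lambda_i$ for $i\in I$. The left side is at most $PMR(f^\circ,g)\le MMR(G)$. Taking the maximum over cuts and adding the penalty proves the lemma. ∎

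In the original units, Lemmas 2 and 3 give
$$\ell\le MMR(G)+10\delta U.\tag{6}$$
Restarting with better anchors turns this into a relative guarantee, as in optimization in relative scale (Nesterov 2009).

**Theorem 1.** *Let $\mathcal R$ have $n$ blocks of dimension $b$. Let $0<\epsilon<1$, and put $H=b+\ln\min\{n,\kappa/\epsilon\}$.*

1. *There is an $\epsilon$-core of $O(H/\epsilon^2)$ nondominated policies, of which at most one is stochastic.*
2. *With $O(H(\epsilon^{-2}+\log b))$ max regret computations, one can find a policy $f$ and a set $G$ of $O(H/\epsilon^2)$ policies such that*
$$MR(f)\le MMR(G)+\epsilon\rho .$$
*In particular, $MR(f)\le(1+\epsilon)\rho$ and $G$ is an $\epsilon$-core. If $b=1$, all members of $G$ are deterministic and nondominated.*

*Proof.* Use the dictionary with $(N,\alpha)=(5^{b+1},2)$. Obtain responses by max regret computations, and take $U=MR(h)$ in each phase. Then $\ell$ is the max regret of the returned policy. Since $U\ge\rho$, we have $q=O(H)$ whenever $\delta\ge\epsilon/30$.

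For (1), run one phase with $h=f^*$ and $\delta=\epsilon/10$. Since $\ell\ge\rho$, Eq. (6) shows that $G$ is an $\epsilon$-core. Its anchor is nondominated by Obs. 1.

For (2), start with a deterministic anchor given by Obs. 3. Run $\lceil\log_2b\rceil$ phases with $\delta=1/20$, each time taking the returned policy as the next anchor. By Eq. (6), successive anchors satisfy
$$U'-2\rho\le(U-2\rho)/2.$$
After these phases $U\le3\rho$. A final phase with $\delta=\epsilon/30$ gives the result. If $b=1$, it is the only phase. ∎

Each master is a convex program with linear constraints. For intervals its size is polynomial in that of the IRMDP. For general $b$, the dictionary used in the proof makes its size exponential in $b$. The spanner dictionary restores polynomial size, at the cost of a factor $O(b^2)$ in the bounds of Thm. 1.

The masters need not be solved exactly. By Eq. (5), a feasible point within $\mu\delta^2$ of the optimal value has its $w$ within distance $\delta$ of $w^t$. Using such a point weakens the bound on $E(z^t)$, and hence Lemma 2, by at most $7\delta$. Only constants change.

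Because Eq. (6) holds for arbitrary responses, it also gives a guarantee that uses no max regret computation. Suppose users arrive one at a time, with arbitrary rewards in $\mathcal R$. Each is offered a policy, and the reward is revealed afterwards.

**Corollary 1.** *Let $b=1$, and suppose a bound $\bar\rho\ge\rho$ is given. One can ensure that at most $O(H/\epsilon^2)$ users ever suffer regret above $(1+\epsilon)\bar\rho$. After initialization, this takes one ordinary MDP solution per user and one master problem per violation.*

*Proof.* Run a phase with the anchor of Obs. 3, $U=2\bar\rho$ and $\delta=\epsilon/20$. Offer $f^t$ until a violation occurs. Then use that user's reward and optimal policy as the response. Reaching $T$ violations would contradict Eq. (6). ∎

## Limits on Core Size

### Arbitrary Reward Polytopes

Let $P$ be a polytope of reward parameters. An IRMDP is *over $P$* if its reward set is an affine image of $P$. We then regard a policy's value as an affine function of $x\in P$. Let $K(P,\epsilon)$ be the least $k$ such that every IRMDP over $P$ has an $\epsilon$-core of at most $k$ nondominated policies.

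Write $|\cdot|_P$ for the norm with unit ball $P-P$. The *approximate Carathéodory number* $\mathrm{Car}(P,t)$ is the least $k\ge1$ with the following property. Whenever $\bar x$ lies in the convex hull of a set $X$ of vertices, it is within distance $t$ of the hull of at most $k$ members of $X$. Such numbers are classically bounded by Maurey's sampling method (Pisier 1981). Their connection with approximate Helly theorems is developed by Adiprasito et al. (2020).

**Theorem 2.** *For every polytope $P$ of positive dimension and every $0<\epsilon\le1/8$,*
$$\mathrm{Car}(P,8\epsilon)\le K(P,\epsilon)\le\mathrm{Car}(P,\epsilon/2)+1 .$$

The lower bound rests on a construction that we will use twice.

**Lemma 4.** *Let $x^1,\dots,x^M$ be distinct vertices of $P$, and let $\bar x$ lie in their convex hull. Let $k\ge1$ and $0<t\le1$. Suppose $\bar x$ is at distance more than $t$ from the hull of any $k$ or fewer of these vertices. For each $j$, let $\chi_j$ be an affine function that vanishes at $x^j$, is at least $2$ at every other vertex of $P$, and is at least $1$ at $\bar x$.*

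*Then there is a one-state IRMDP over $P$ with $\rho=1$ such that $MMR(G)<1-t/8$ for every set $G$ of at most $k$ policies. One can take $D=2\max_j\max_P\chi_j$.*

*Proof.* The assumptions give
$$\chi_j(x)\ge|x-x^j|_P,\qquad \chi_j(x)+\chi_l(x)\ge2\quad(j\ne l)$$
at every vertex, and hence throughout $P$ by convexity.

Let $\Psi$ be the polytope of affine functions on $P$ that vanish at $\bar x$ and vary by at most $1/8$. Each $\psi\in\Psi$ is bounded by $1/8$ in absolute value and is $1/8$-Lipschitz for $|\cdot|_P$. Create one action of value $a_j=1-\chi_j$ for each $j$, and one action for each vertex of $\Psi$. An action's reward is $1-\gamma$ times its value. Policies are mixtures of these actions, and the bound on $D$ follows.

The policy $0\in\Psi$ has max regret $1$. Every policy has value at most $0$ at $\bar x$, while the optimal value at each $x^j$ is $1$. Averaging regrets with weights that represent $\bar x$ shows that $\rho=1$.

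Given $G$, choose for each $g\in G$ an index $j$ for which $a_j$ has the largest weight in $g$. Let $J$ be the set of chosen indices. By separation, some $\psi\in\Psi$ has $\psi(x^j)>t/8$ for all $j\in J$. For such $j$ and any $x\in P$,
$$a_j(x)-\psi(x)\le1-\chi_j(x)-\psi(x^j)+|x-x^j|_P/8<1-t/8 .$$

Fix $x\in P$ and $g\in G$. At most one $a_j(x)$ is positive.

* Suppose one is positive and its index is outside $J$. Its weight in $g$ is then at most $1/2$, so $g(x)-\psi(x)\le\frac12+\frac18+\frac18<1-t/8$.
* Otherwise, every action not indexed by $J$ exceeds $\psi(x)$ by at most $1/4$. Again $g(x)-\psi(x)<1-t/8$.

Thus the policy $\psi$ proves the bound on $MMR(G)$. ∎

*Proof of Theorem 2.* If $1\le k<\mathrm{Car}(P,8\epsilon)$, there are vertices and a point $\bar x$ as in Lemma 4, with $t=8\epsilon$. The point $\bar x$ differs from each $x^j$. Sufficiently large multiples of affine functions exposing the $x^j$ therefore serve as the $\chi_j$. This proves the lower bound.

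For the upper bound, take the vertices given by Obs. 1, and a point $\bar x$ in their hull at which $f^*$ is optimal. Choose a convex combination $x'=\sum_j\beta_jx^j$ of at most $\mathrm{Car}(P,\epsilon/2)$ of them with $|x'-\bar x|_P\le\epsilon/2$. Let $G$ consist of $f^*$ and an optimal policy $g^j$ for each chosen $x^j$.

Let $f^\circ$ attain $MMR(G)$, and put $u=f^*-f^\circ$. Then $u(\bar x)\ge0$, and $\|u\|\le2\rho$ by Obs. 2. Hence
$$MMR(G)\ge\sum_j\beta_j(g^j-f^\circ)(x^j)=\rho+u(x')\ge\rho-\frac\epsilon2\|u\|\ge(1-\epsilon)\rho .\qquad∎$$

For example, cut the box $[0,1]^d$ by the single constraint $\sum_ix_i\le1$. The result is a simplex, whose centroid is at distance $1-k/(d+1)$ from the hull of any $k$ vertices. Some IRMDP over this polytope therefore needs at least $(1-8\epsilon)(d+1)$ policies.

### Tightness for Decomposable Rewards

We now show that both terms of $H$ are needed. The construction extends the random-matrix argument of Klein and Young (2015) from single coordinates to blocks.

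**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. For all $b\ge1$, $0<\epsilon\le c$ and $n\ge(b/\epsilon)^C$, there is an IRMDP with $n$ blocks of dimension $b$ and $\kappa\le8n$ in which every $\epsilon$-core has more than $c(b+\ln n)/\epsilon^2$ members. This holds even if the core may contain stochastic or dominated policies.*

*Proof.* Let $P$ be the product of $n$ unit $\ell_1$-balls in $\mathbb R^b$, so that $|x|_P=\frac12\max_i\|x_i\|_{\ell_1}$. Put
$$\tau=16\epsilon,\qquad H_0=b+\ln n,\qquad M=\lceil4H_0/\tau^2\rceil,\qquad k=\lfloor H_0/(600\tau^2)\rfloor .$$
For $c$ small and $C$ large we have $k\ge b$, $16\tau^2k\ge6$ and $n^{-1/4}\le4\tau\le1/2$.

Draw $M$ independent uniform vertices $x^j$ of $P$, and let $\bar x$ be their mean. They are distinct except with probability at most $M^22^{-n}$. Hoeffding's inequality and a union bound over blocks and sign vectors give
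$$\Pr\big[\max_i\|\bar x_i\|_{\ell_1}>\tau\big]\le n2^be^{-M\tau^2/2}\le1/n .$$

Fix a set $J$ of $k$ indices, and put $Z_i=\sum_{j\in J}x^j_i$. Call block $i$ *biased* if $\|Z_i\|_{\ell_1}\ge4\tau k$. We claim that this event has probability $\pi\ge n^{-1/4}$.

* Suppose $b\ge\ln n$. Each coordinate of $Z_i$ has variance $k/b\ge1$ and fourth moment at most $4(k/b)^2$. Hölder's inequality gives $\mathbb E\|Z_i\|_{\ell_1}\ge\frac12\sqrt{bk}\ge8\tau k$. Since $\|Z_i\|_{\ell_1}\le k$, it follows that $\pi\ge4\tau$.
* Suppose $b<\ln n$. The coordinate sum of $Z_i$ is a sum of $k$ independent fair signs. For $0<\eta\le1/2$ and $\eta^2k\ge6$, such a sum is at least $\eta k$ with probability at least $e^{-9\eta^2k/2}$ (Klein and Young 2015). Taking $\eta=4\tau$ gives $\pi\ge e^{-72\tau^2k}\ge n^{-1/4}$.

For $j\in J$, define
$$Y_{ij}=\mathbf 1[i\text{ is biased}]\,\big(\mathrm{sign}(Z_i)\cdot x^j_i-2\tau\big).$$
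By symmetry among the members of $J$, we have $\mathbb EY_{ij}\ge2\tau\pi$. These variables are independent across $i$, and each lies in an interval of length $2$. Thus
$$\Pr\Big[\sum_iY_{ij}\le0\Big]\le e^{-2\tau^2\sqrt n}.$$

Over all $J$ and $j$, the total failure probability is at most
$$M^22^{-n}+1/n+kM^ke^{-2\tau^2\sqrt n}.$$
This is less than $1$ for suitable $c$ and $C$, since $\ln(kM^k)=O(H_0^2/\tau^4)$ and $n\ge(b/\epsilon)^C$. Fix an outcome with no failure.

Let $x$ be a convex combination of the vertices indexed by some $J$. Averaging the inequalities $\sum_iY_{ij}>0$ shows that $\|x_i\|_{\ell_1}>2\tau$ for some block $i$. Hence $|x-\bar x|_P>\tau/2=8\epsilon$.

Finally, put $\chi_j(x)=2\sum_i(1-x^j_i\cdot x_i)$. This function vanishes at $x^j$ and is at least $2$ at all other vertices. It is therefore at least $1$ at $\bar x$, and it never exceeds $4n$. Lemma 4 gives an IRMDP with $\rho=1$, $D\le8n$ and no $\epsilon$-core of at most $k$ policies. ∎

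Given bounds $n$ and $\kappa$, apply Thm. 3 with $\min\{n,\lfloor\kappa/8\rfloor\}$ nontrivial blocks. Together with Thm. 1, this shows that the worst-case size of a smallest $\epsilon$-core is
$$\Theta\!\left(\frac{b+\log\min\{n,\kappa\}}{\epsilon^2}\right)$$
whenever $\epsilon\le c$ and $\min\{n,\kappa\}\ge16(b/\epsilon)^C$.

For $b=1$, the lower bound also holds with independent intervals on individual state rewards. Add a large multiple of $\sum_ix_i$ to the value of every action, which leaves all regrets unchanged. Then scale the values so that each action's coefficients are positive and sum to at most one. Use the coefficient of $x_i$ as the probability of moving to a state that pays $x_i/\gamma$ once. The constant term is paid immediately, and the remaining probability leads to termination.

## Conclusion

When reward uncertainty decomposes into independent blocks, the number of policies needed to approximate minimax regret is bounded in terms of the accuracy, the block dimension and a logarithmic condition number. It need not grow with total reward dimension. Multiscale constraint generation attains the bound, which is tight in the range stated above. Our upper bounds use only that $\mathcal F$ is a polytope, so they also apply to minimax regret for bounded linear programs with decomposable objective uncertainty.

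Two questions remain. The upper bound of Thm. 2 is existential, and we do not know whether a comparable number of max regret computations suffices for every polytope. Also, a core is tied to the current reward set. It would be useful to know how much of it can be retained as a user's answers shrink that set.
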